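\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Kexp}{\mathcal{K}_{\exp}}
\newcommand{\SP}{\ensuremath{\mathsf{SP}}}
\newcommand{\FP}{\ensuremath{\mathsf{FP}}}
\newcommand{\CP}{\ensuremath{\mathsf{CP}}}
\newcommand{\CPMNL}{\ensuremath{\mathsf{CP^{MNL}}}}
\newcommand{\CPMC}{\ensuremath{\mathsf{CP^{MC}}}}
\newcommand{\CPNL}{\ensuremath{\mathsf{CP^{NL}}}}

\title{\bf Profit Maximization over Multiple Attributes:\\ A Short Proof without Conic Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who sets several attributes of each product faces a nonconvex profit maximization problem. Kleywegt and Shao showed that under the multinomial logit (MNL) model it can be solved through an exponential cone program, even with resource constraints, and they characterized when an optimum exists. They gave companion results for the Markov chain (MC) and nested logit (NL) models. Their proofs construct a strictly feasible dual solution for each model. We give a short proof that uses no duality. An exchange between two attributes reduces existence to compactness. One estimate, which converts slack into profit, then shows that the relaxation is tight and that a market share vanishes only if the constraints force it to. The argument proves the MNL theorem in full. It also covers the MC and NL models, where some of the original statements need corrections, which we supply.
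\end{abstract}

\section{Introduction}

Suppose that a seller offers several substitutable products. A higher price earns more on each sale and loses some customers. Slower delivery, a shorter warranty or a stricter refund policy has the same two effects. The seller would like to set all these attributes together, within given bounds, and without selling more than the available resources allow.

\citet{KS} studied a static version \SP{} and a multi-period fluid version \FP{} of this problem. Their main result is their Theorem~3.6, whose static case is their Theorem~3.3. It says that under the MNL model one convex conic program determines whether \FP{} is infeasible, unbounded or solvable, and solves it in the last case. Two points make this difficult. Attributes may be unbounded, so the conic program need not have compact level sets. Also, the conic program allows zero market shares, which no attribute values can produce.

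In this paper we settle both points with three short lemmas. The reformulation is that of Kleywegt and Shao, and the proof is simpler than theirs in three respects. First, they obtain an optimum from the conic duality theorem, after deriving the dual program and building an interior point for it by a case analysis of the bounds. We move a very large and a very negative variable toward each other, and then maximize over a compact set. Second, they exclude zero shares by constructing perturbed solutions and differentiating the objective, with a separate argument for products whose attributes are all bounded above. We get the same conclusion, with no cases, from the estimate that already gives tightness. Third, they need a new dual program for each choice model, whereas our lemmas are proved once for all three.

Section~\ref{sec:main} states the results. Theorem~\ref{thm:mnl} is the main theorem at its original strength, and Appendices~\ref{app:exist}--\ref{app:mnl} prove it. Theorems~\ref{thm:mc} and~\ref{thm:nl} treat the MC and NL models. They depart from the original statements where those are false, as the examples in Section~\ref{sec:remarks} show.

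\section{Related Literature}

Logit profit need not be concave in prices \citep{HM}, so convex formulations require other decision variables. We review the work that bears on our proof.

\emph{\underline{Market Shares as Variables}:} When price is the only attribute, MNL profit is concave in the market shares \citep{SX,DKT}. \citet{LH} extended this to NL models, and \citet{KLP} to attraction models with constraints. Pricing under the MC model of \citet{BGG} was studied by \citet{DST}.

\emph{\underline{Conic Formulations}:} The closest work is \citet{KS}. We take from it the conic programs, the boundedness criterion and the ray that proves its necessity. Two further ideas are theirs: raising attributes until the relaxed constraints bind, and mixing an optimum with a positive solution to exploit the infinite slope of $-d\ln d$ at zero. Later papers use exponential cones for problems in which price is the only attribute. \citet{KS22} add assortment decisions under the MC model, and \citet{PMa,PMb} treat constrained pricing under mixed and nested logit models. We know of no other proof of the theorem for multiple, possibly unbounded, attributes.

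\emph{\underline{Exchange and Support Arguments}:} Our tools are classical. The exchange in Lemma~\ref{lem:exist} is the one that justifies the greedy rule for the continuous knapsack problem \citep{Dan}. Lemma~\ref{lem:support} is a version of the principle that a minimizer of relative entropy over a convex set has maximal support; see \citet{Csi}. Our contribution is the observation that these two arguments suffice, in one form that fits all three models.

\section{Optimization of Product Attributes}
\label{sec:main}

There are finitely many products $j\in\J$, resources $r$ and periods $t=0,\dots,T$. The expected number of customers in period $t$ is $\lambda_t>0$; periods without customers are deleted. Product $j$ has a finite nonempty set $\K_{jt}$ of attributes, with values $x_{jkt}$. As in \citet{KS}, the values are scaled so that the product has utility $-z_{jt}$, where $z_{jt}:=\sum_k x_{jkt}$, and profit margin $\sum_k\phi_{kt}x_{jkt}-\psi_{jt}$, where $\phi_{kt}>0$. Given choice probabilities $P_{jt}(x)$, the fluid problem is
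\begin{align}
\max_{d,\,x}\quad & \sum_t\lambda_t\sum_j\Big(\sum_{k\in\K_{jt}}\phi_{kt}x_{jkt}-\psi_{jt}\Big)d_{jt} \tag{\FP}\\
\text{s.t.}\quad & \sum_t\lambda_t\sum_j a_{rj}d_{jt}\le b_r && \forall\, r \label{eq:res}\\
& d_{jt}=P_{jt}(x),\qquad \underline x_{jkt}\le x_{jkt}\le\overline x_{jkt} && \forall\, j,k,t. \nonumber
\end{align}
The static problem \SP{} has one period, $\lambda_0=1$ and no resources. We assume $\underline x\le\overline x$, so \SP{} is feasible.

Lower bounds may be $-\infty$ and upper bounds $+\infty$. An inequality that involves an infinite bound is omitted, even when the bound is multiplied by zero. Put $\overline z_{jt}:=\sum_k\overline x_{jkt}$. The boundedness criterion is
\begin{equation}
\phi_{kt}\le\phi_{lt}\quad\text{for all $j,t$ and $k,l\in\K_{jt}$ with $\overline x_{jkt}=+\infty$ and $\underline x_{jlt}=-\infty$.}
\tag{B}\label{eq:B}
\end{equation}

For $d,v\ge0$ let
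\[
H(d,v):=d\ln(v/d),\qquad\text{with } H(0,v):=0 \text{ and } H(d,0):=-\infty \text{ for } d>0.
\]
The exponential cone is $\Kexp=\{(v,d,s): d,v\ge0,\ s\le H(d,v)\}$. We use the standard fact that it is closed and convex, that is, $H$ is upper semicontinuous and concave. Also $H(d,v)\le v$.

\subsection{A Common Convex Program}

Each of the three relaxations has a vector $q$ of shares, and further variables $u_{nk}$, $k\in\K_n$, grouped into finitely many blocks $n$. Each has the form
\begin{align}
\max_{q\in\Q,\ u}\quad & f(q,u):=\sum_{n,k}c_{nk}u_{nk}-g(q) \tag{\CP}\\
\text{s.t.}\quad & \sum_{k\in\K_n}u_{nk}\le h_n(q) && \forall\, n\nonumber\\
& \underline u_{nk}(q)\le u_{nk}\le\overline u_{nk}(q) && \forall\, n,k.\nonumber
\end{align}
Here $\Q$ is a compact convex set of nonnegative vectors, $c_{nk}>0$, and $g$ is linear. Each bound is either linear in $q$ or absent (infinite). Each $h_n$ is a finite sum of \emph{terms} $wH(d,v)$, where $w>0$ is a constant and $d,v$ are coordinates of $q$. The feasible set is therefore closed and convex. We also require
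\begin{equation}
h_n(q)\le\sum_{k\in\K_n}\overline u_{nk}(q)\quad\text{for every block $n$, at every feasible point.}
\tag{A}\label{eq:A}
\end{equation}
The \emph{slack} of a feasible point is $\sum_n\big(h_n(q)-\sum_ku_{nk}\big)$, and the point is \emph{tight} if its slack is zero. The counterpart of \eqref{eq:B} is
\begin{equation}
c_{nk}\le c_{nl}\quad\text{whenever $u_{nk}$ has no upper bound and $u_{nl}$ has no lower bound.}
\tag{B$'$}\label{eq:Bp}
\end{equation}

\begin{lemma}\label{lem:exist}
Let \CP{} be feasible. If \eqref{eq:Bp} holds, it has an optimal solution. Otherwise, from any feasible point, $f$ can be increased without bound while $q$ and the slack stay fixed.
\end{lemma}

\begin{lemma}\label{lem:fill}
Let $c:=\min_{n,k}c_{nk}$. If $(q,u)$ is feasible with slack $\sigma$, there is a tight feasible point $(q,\tilde u)$ with $f(q,\tilde u)\ge f(q,u)+c\sigma$. In particular, optimal solutions are tight.
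\end{lemma}

\begin{lemma}\label{lem:support}
Let $wH(d,v)$ be a term of some $h_n$. If $d=0<v$ at an optimal solution, then $d=0$ at every feasible point.
\end{lemma}

\subsection{\SP{} and \FP{} under the MNL Model}

In the MNL model, $P_{jt}(x)=e^{-z_{jt}}/(1+\sum_{j'}e^{-z_{j't}})$. Let $d_{0t}$ be the no-purchase share, and let $u_{jkt}$ stand for $d_{jt}x_{jkt}$. The relaxation of \citet{KS} is
\begin{align}
\max_{d,\,d_0,\,u}\quad & \sum_t\lambda_t\sum_j\Big(\sum_k\phi_{kt}u_{jkt}-\psi_{jt}d_{jt}\Big) \tag{\CPMNL}\\
\text{s.t.}\quad & \Big(d_{0t},\,d_{jt},\,\sum_ku_{jkt}\Big)\in\Kexp && \forall\, j,t \label{eq:cone}\\
& (d_{jt},\,d_{0t},\,-\overline z_{jt}d_{0t})\in\Kexp && \forall\, j,t \text{ with } \overline z_{jt}<\infty \label{eq:cap}\\
& \underline x_{jkt}d_{jt}\le u_{jkt}\le\overline x_{jkt}d_{jt} && \forall\, j,k,t \label{eq:box}\\
& d_{0t}+\sum_jd_{jt}=1 && \forall\, t, \label{eq:unit}
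\end{align}
together with \eqref{eq:res}. For nonnegative shares, \eqref{eq:cap} is the linear inequality $d_{0t}\le e^{\overline z_{jt}}d_{jt}$. So \CPMNL{} is an instance of \CP{}. The blocks are the pairs $n=(j,t)$, with $h_n=H(d_{jt},d_{0t})$ and $c_{nk}=\lambda_t\phi_{kt}$, and $\Q$ is the polytope of nonnegative shares satisfying \eqref{eq:res}, \eqref{eq:cap} and \eqref{eq:unit}. Constraint \eqref{eq:cap} gives $H(d_{jt},d_{0t})\le\overline z_{jt}d_{jt}$, which is \eqref{eq:A}. Criterion \eqref{eq:Bp} is \eqref{eq:B}. The lemmas now yield the main theorem.

\begin{theorem}[Theorems 3.3 and 3.6 of \citealp{KS}]\label{thm:mnl}
Under the MNL model:
\begin{enumerate}
\item \FP{} is feasible if and only if \CPMNL{} has a feasible point with $d>0$.
\item If \CPMNL{} is feasible and \eqref{eq:B} fails, then \CPMNL{} is unbounded, and so is \FP{} if it is feasible.
\item If \CPMNL{} is feasible and \eqref{eq:B} holds, then \CPMNL{} has an optimal solution. For any optimal solution $(d^*,d_0^*,u^*)$:
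\begin{enumerate}
\item if $d^*>0$, then $(d^*,x^*)$ with $x^*_{jkt}=u^*_{jkt}/d^*_{jt}$ is optimal for \FP;
\item if some $d^*_{jt}=0$, then \FP{} is infeasible.
\end{enumerate}
\end{enumerate}
In particular, \SP{} is solved as in 3(a) when \eqref{eq:B} holds, and is unbounded otherwise.
\end{theorem}

\subsection{\SP{} and \FP{} under the MC Model}

In the MC model, the probabilities $d_{jt}=P_{jt}(x)$ and the expected numbers of visits $v_{jt}$ are determined by $d_{jt}=e^{-z_{jt}}v_{jt}$ and
\begin{equation}\label{eq:flow}
v_{jt}=\theta_{jt}+\sum_{i\in\J}\rho_{ijt}(v_{it}-d_{it})\qquad\forall\, j,t.
\end{equation}
As in \citet{KS}, all lower bounds are finite, $\sum_k\underline x_{jkt}\ge0$, $\theta_t\ge0$, $\rho_t\ge0$, and $\sum_m\rho_t^m$ converges.\footnote{They ask that $I-\rho_t$ be nonsingular and identify this with convergence of the series. The two are equivalent for transition matrices, whose rows sum to at most one.} For any purchase probabilities $\pi_{jt}\in[0,1]$, the system \eqref{eq:flow} with $d_{jt}=\pi_{jt}v_{jt}$ has the unique solution
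\begin{equation}\label{eq:visits}
v_t=\big(I-\rho_t^{\top}\operatorname{diag}(1-\pi_t)\big)^{-1}\theta_t\ \ge\ \theta_t,
\end{equation}
because the Neumann series is dominated by that of $\rho_t^\top$. This solution is continuous in $\pi$.

The relaxation \CPMC{} is obtained from \CPMNL{} by writing $v_{jt}$ for $d_{0t}$ in \eqref{eq:cone} and \eqref{eq:cap}, and replacing \eqref{eq:unit} by \eqref{eq:flow}. Theorem~3.7 of \citet{KS} asserts that an optimum of \CPMC{} always solves \FP{}. This overlooks products that are visited but never sold (Example~\ref{ex:mc}). The following statement accounts for them.

\begin{theorem}\label{thm:mc}
If \CPMC{} is infeasible, so is \FP{}. Otherwise \CPMC{} has an optimal solution. For any optimal solution $(v^*,d^*,u^*)$, let $Z:=\{(j,t):d^*_{jt}=0<v^*_{jt}\}$. Let $x^*_{jkt}:=u^*_{jkt}/d^*_{jt}$ if $d^*_{jt}>0$, and $x^*_{jkt}:=\underline x_{jkt}$ otherwise.
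\begin{enumerate}
\item If $Z=\varnothing$, then $(d^*,x^*)$ is optimal for \FP.
\item Every feasible solution of \FP{} has $v_{jt}=0$ for $(j,t)\in Z$. Adding these equations to \CPMC{} and repeating either solves \FP{} or proves it infeasible, after at most $|\J|(T+1)$ further solves. Hence \FP{} has an optimal solution whenever it is feasible.
\item $Z$ is empty if there are no resource constraints, or if $\theta>0$ and \FP{} is feasible.
\end{enumerate}
\end{theorem}

If $Z\ne\varnothing$, then $(v^*,d^*,x^*)$ violates $d_{jt}=e^{-z_{jt}}v_{jt}$. So item~1 covers every case in which the original recovery rule is valid.

\subsection{\SP{} and \FP{} under the NL Model}

The products are partitioned into nonempty nests $\J_i$ with parameters $\gamma_{it}>0$. The definitions below apply to each period, and we suppress $t$. With $W_i:=\sum_{j\in\J_i}e^{-z_j}$, the no-purchase, nest and product shares are
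\[
p_0=\frac1{1+\sum_iW_i^{\gamma_i}},\qquad p_i=p_0W_i^{\gamma_i},\qquad d_j=\frac{p_ie^{-z_j}}{W_i}\quad(j\in\J_i).
\]
They satisfy
\begin{equation}\label{eq:nlsum}
p_i=\sum_{j\in\J_i}d_j,\qquad p_0+\sum_ip_i=1.
\end{equation}
A positive vector $q=(d,p,p_0)$ satisfying \eqref{eq:nlsum} is the share vector of $x$ if and only if
\begin{equation}\label{eq:zeta}
z_j=\zeta_j(q):=\Big(\frac1{\gamma_i}-1\Big)\ln\frac{p_0}{p_i}+\ln\frac{p_0}{d_j}\qquad\forall\, i,\ j\in\J_i.
\end{equation}
Indeed, \eqref{eq:zeta} reads $e^{-z_j}=(d_j/p_i)(p_i/p_0)^{1/\gamma_i}$, and summing over the nest gives $W_i=(p_i/p_0)^{1/\gamma_i}$.

The relaxation \CPNL{} has the form \CP{} with the following data. A nest with $\gamma_i\le1$ is one block, and each product in any other nest is a block by itself. Put $\K_n:=\bigcup_{j\in n}\K_j$. The variable $u_{nk}$ stands for $\sum_jd_jx_{jk}$, summed over the products of block $n$ that have attribute $k$. Its bounds are the same sums with $\underline x$ and $\overline x$ in place of $x$.\footnote{\citet{KS} also omit these bounds when some product of the nest lacks attribute $k$. Our proof applies unchanged under that convention.} The objective coefficients are as in \CPMNL{}, and
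\[
h_n(q):=\begin{cases}
(1/\gamma_i-1)H(p_i,p_0)+\sum_{j\in\J_i}H(d_j,p_0) & \text{if } n=\J_i,\ \gamma_i\le1,\\[2pt]
(1-1/\gamma_i)H(d_j,p_i)+(1/\gamma_i)H(d_j,p_0) & \text{if } n=\{j\}\subseteq\J_i,\ \gamma_i>1.
\end{cases}
\]
The set $\Q$ consists of the nonnegative $q$ that satisfy \eqref{eq:res}, \eqref{eq:nlsum} and
\begin{equation}\label{eq:nlcap}
(1/\gamma_i-1)H(p_0,p_i)+H(p_0,d_j)\ge-\overline z_jp_0\qquad\text{if }\gamma_i\le1,\ j\in\J_i,\ \overline z_j<\infty.
\end{equation}
Terms with coefficient zero are deleted. Replacing each $H(a,b)$ by a variable $s$ with $(b,a,s)\in\Kexp$ gives a conic program.

\citet{KS} use two variants of \CPNL{}. Their $\mathsf{FP_2^{NL}}$ adds $d>0$. Their conic program $\mathsf{FP_3^{NL}}$, with its auxiliary variables eliminated, adds $p_i>0$ for the nests with $\gamma_i\le1$. (It contains a cone $(p_i,p_0,s_i)\in\Kexp$ for each such nest, and $p_0>0$ at feasible points.) Their hypotheses are the following.
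\begin{enumerate}
\item[(i)] For each tight feasible point with $d>0$, some $x$ within the attribute bounds satisfies \eqref{eq:zeta} and $u_{nk}=\sum_jd_jx_{jk}$ for all $n,k$. This is automatic for blocks with one product.
\item[(ii)] Every product in a nest with $\gamma_i>1$ has $\overline z_j=\infty$.
\end{enumerate}

\begin{theorem}\label{thm:nl}
Assume (i) and (ii). Items 1--3 of Theorem~\ref{thm:mnl} hold for the NL model and \CPNL{}, with \eqref{eq:Bp} in place of \eqref{eq:B} and with $x^*$ given by (i). They remain true if any of the inequalities $d_{jt}>0$, $p_{it}>0$ are added to \CPNL{}. If \FP{} is feasible, then \eqref{eq:Bp} is equivalent to \eqref{eq:B}.
\end{theorem}

Applied to the two variants, this gives Theorem~3.8 of \citet{KS}, and their Theorem~3.9 with the two corrections required by Example~\ref{ex:nl}.

\section{Remarks}
\label{sec:remarks}

All examples have one period, $\lambda_0=1$, and one attribute per product.

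\medskip\noindent
\emph{\underline{The MC relaxation need not be exact}:}

\begin{example}\label{ex:mc}
Take two products with margins $x_1,x_2\ge0$. Let $\theta=(1/2,1/2)$ and $\rho=0$, and impose $x_1\le0$ and $d_1+d_2\le1/2$. Then \FP{} is infeasible, because $d_1=1/2$ and $d_2>0$. Yet $v=\theta$, $d=(1/2,0)$, $u=0$ is feasible for \CPMC{}. This contradicts part 2(b) of Theorem~3.7 in \citet{KS}; it adapts their own MNL Example~4.1.

The optimal values can differ even when \FP{} is feasible. Keep only the bounds $x_1,x_2\ge0$. Let $\theta=(1,0)$, let $\rho_{12}=1/2$ be the only nonzero transition, and impose $d_2\le0$. In \FP{} we have $d_2=e^{-x_2}(1-e^{-x_1})/2$, so $x_1=0$ and the profit is $0$. The value of \CPMC{} is $\max_{0\le d_1\le1}H(d_1,1)=1/e$.
\end{example}

\noindent
\emph{\underline{Two corrections under the NL model}:}

\begin{example}\label{ex:nl}
Theorem~3.9 of \citet{KS} assumes only (i), but it also needs (ii), which their Theorem~3.8 assumes. Take one product with $\gamma=2$, margin $x-1$, bound $x\le0$ and no resources. The conic objective is $u-d\le-d$, so its optimum has $d=0$. Their part 2(b)ii would then exclude feasible points with $d>0$, but $x=0$ gives one.

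The same theorem uses \eqref{eq:B} as the criterion for the conic program even when \FP{} is infeasible. Take one nest with $\gamma=1/2$ and two products with distinct free attributes and margins $x_1$ and $2x_2$. Impose $d_2\le0$. Then (i) and (ii) hold vacuously, and \eqref{eq:B} holds. However, $d_1=p_1=p_0=1/2$, $d_2=0$, $u=(-s,s)$ is feasible with value $s$ for every $s$.
\end{example}

\section{Conclusion}

The conic reformulation of Kleywegt and Shao can be justified by one exchange argument and one estimate on slack. The lemmas use only the compactness and convexity of $\Q$, and not its description. Theorem~\ref{thm:mnl} therefore holds, with the same proof, when \eqref{eq:res} is replaced by any closed convex constraint on the market shares.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:exist}}
\label{app:exist}

\begin{proof}
If a pair $k,l$ in block $n$ violates \eqref{eq:Bp}, add $s$ to $u_{nk}$, subtract $s$ from $u_{nl}$, and let $s\to\infty$.

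Now assume \eqref{eq:Bp}. Since $\Q$ is compact, there is $M>0$ such that, on $\Q$, every $h_n$ is at most $M$ and every finite bound lies in $[-M,M]$. Suppose a feasible point has $u_{nk}>M$ and $u_{nl}<-M$. Then $u_{nk}$ has no upper bound and $u_{nl}$ has no lower bound, so $c_{nk}\le c_{nl}$. Lower $u_{nk}$ and raise $u_{nl}$ by equal amounts until one of them reaches $[-M,M]$. The point stays feasible, $f$ does not decrease, and fewer entries lie outside $[-M,M]$.

After finitely many exchanges, each block has all its entries at most $M$, or all at least $-M$. Their sum is at most $M$, so in both cases $u_{nk}\le|\K_n|M$ for all $k$. We may therefore impose these upper bounds without changing the supremum. Once they are imposed, a lower bound on $f$ bounds every $u_{nk}$ from below, because all $c_{nk}>0$ and $g$ is bounded on $\Q$. The feasible superlevel sets of $f$ are then compact, so the maximum is attained.
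\end{proof}

\subsection{Proof of Lemma~\ref{lem:fill}}

\begin{proof}
By \eqref{eq:A}, the entries of each block can be raised within their upper bounds until their sum is $h_n(q)$. The total increase is $\sigma$, and each unit adds at least $c$ to $f$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:support}}

\begin{proof}
Let $(q^*,u^*)$ be optimal, with value $f^*$ and $d^*=0<v^*$. Suppose $(q',u')$ is feasible, with value $f'$ and $d'>0$. All terms are finite at feasible points, so $v'>0$. For $0<\delta<1$, the point $(q^\delta,u^\delta):=(1-\delta)(q^*,u^*)+\delta(q',u')$ is feasible, and its slack $\sigma$ satisfies
\begin{align*}
\sigma\ &\ge\ h_n(q^\delta)-(1-\delta)h_n(q^*)-\delta h_n(q')\\
&\ge\ w\big[H(\delta d',v^\delta)-\delta H(d',v')\big]\ =\ w\,\delta d'\ln\frac{v^\delta}{\delta v'}.
\end{align*}
The second inequality drops the other terms of $h_n$, whose contributions are nonnegative by concavity. The value of this point is $f^*-\delta(f^*-f')$, so Lemma~\ref{lem:fill} and optimality give $c\sigma\le\delta(f^*-f')$. Hence
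\[
c\,w\,d'\ln\frac{v^\delta}{\delta v'}\ \le\ f^*-f'.
\]
This fails as $\delta\downarrow0$, because $v^\delta\to v^*>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mnl}}
\label{app:mnl}

\begin{proof}
Every feasible point of \CPMNL{} has $d_{0t}>0$. Otherwise \eqref{eq:cone} would force $d_{jt}=0$ for all $j$, contrary to \eqref{eq:unit}. So Lemma~\ref{lem:support} gives:
\begin{enumerate}
\item[(F1)] A share $d_{jt}$ that is zero at an optimal solution is zero at every feasible point.
\end{enumerate}
Positive shares satisfying \eqref{eq:unit} equal $P(x)$ exactly when $z_{jt}=\ln(d_{0t}/d_{jt})$ for all $j,t$. Under the substitution $u_{jkt}=d_{jt}x_{jkt}$, these equations say that the point is tight, and the attribute bounds become \eqref{eq:box}. Together they imply \eqref{eq:cap}. Thus:
\begin{enumerate}
\item[(F2)] Each feasible solution of \FP{} gives a tight feasible point with $d>0$, and conversely. Both directions preserve $d$ and the objective value.
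\end{enumerate}
Item~1 follows from (F2) and Lemma~\ref{lem:fill}. Item~2 follows from Lemma~\ref{lem:exist}; when \FP{} is feasible, start at a tight point with $d>0$ and apply (F2). In item~3, an optimum exists by Lemma~\ref{lem:exist}, and every optimum is tight by Lemma~\ref{lem:fill}. If $d^*>0$, it solves \FP{} by (F2). If some $d^*_{jt}=0$, then \FP{} is infeasible by (F1) and item~1.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mc}}

\begin{proof}
At a feasible point of \CPMC{} we have $0\le d_{jt}\sum_k\underline x_{jkt}\le\sum_ku_{jkt}\le H(d_{jt},v_{jt})$, so $d\le v$. Let $\Q$ be defined by $0\le d\le v$, \eqref{eq:res}, \eqref{eq:flow} and $v_{jt}\le e^{\overline z_{jt}}d_{jt}$. This polyhedron is bounded, because \eqref{eq:visits} is continuous on the cube of all $\pi$. As for the MNL model, \CPMC{} is then an instance of \CP{} and \eqref{eq:A} holds. Criterion \eqref{eq:Bp} is vacuous, since all lower bounds are finite. So a feasible \CPMC{} has an optimum, and every optimum is tight.

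Each feasible solution of \FP{} gives a feasible point of equal value through $u_{jkt}=d_{jt}x_{jkt}$. This proves the claim about infeasibility.

\emph{Item 1.} If $d^*_{jt}>0$, tightness gives $d^*_{jt}=e^{-z^*_{jt}}v^*_{jt}$. If $d^*_{jt}=0$, the same equation holds because $v^*_{jt}=0$. In that case the $u^*_{jkt}$ are nonnegative with sum zero, so they vanish. Hence $(d^*,x^*)$ is feasible for \FP{} and attains the value of the relaxation.

\emph{Item 2.} Let $(j,t)\in Z$. By Lemma~\ref{lem:support}, every feasible solution of \FP{} has $d_{jt}=0$, and so $v_{jt}=e^{z_{jt}}d_{jt}=0$. After these equations are added, $\Q$ is still compact and convex and the program is still a relaxation of \FP{}. The arguments above therefore apply again. Each repetition fixes at least one new $v_{jt}$ at zero.

\emph{Item 3.} If $\theta>0$ and \FP{} is feasible, use item~2 and $v\ge\theta$. Now suppose there are no resource constraints and $Z\neq\varnothing$. Each $(j,t)\in Z$ has $\overline z_{jt}=\infty$, since otherwise $v^*_{jt}\le e^{\overline z_{jt}}d^*_{jt}=0$. Starting from $x^*$, send one attribute with no upper bound to $+\infty$ for each pair in $Z$. This gives feasible solutions of \FP{} whose purchase probabilities $e^{-z_{jt}}$ tend to limits $\pi_{jt}$ with $d^*_{jt}=\pi_{jt}v^*_{jt}$ for all $j,t$. By \eqref{eq:visits}, their visit vectors tend to $v^*$. Eventually they are positive on $Z$, contrary to item~2.
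\end{proof}

\subsection{Proof of Theorem~\ref{thm:nl}}

\begin{proof}
The set $\Q$ is compact and convex, because $H$ is upper semicontinuous and concave. Each product contributes a term $H(d_j,p_0)$, with positive weight, to some $h_n$. So $p_0>0$ at every feasible point, as in Appendix~\ref{app:mnl}. When $p_0$ and the shares in block $n$ are positive,
\begin{equation}\label{eq:nlid}
h_n(q)=\sum_{j\in n}d_j\zeta_j(q),\qquad\text{and \eqref{eq:nlcap} reads }\zeta_j(q)\le\overline z_j.
\end{equation}

To check \eqref{eq:A}, consider a block whose upper bounds are all finite. By (ii), it is a nest with $\gamma_i\le1$. Then \eqref{eq:nlcap} forces $d_j>0$ for all its products, and \eqref{eq:nlid} gives $h_n(q)\le\sum_{j\in n}d_j\overline z_j=\sum_k\overline u_{nk}(q)$.

Lemma~\ref{lem:support}, applied to the terms $H(d_j,p_0)$, gives (F1). The forward direction of (F2) follows from \eqref{eq:zeta} and \eqref{eq:nlid}, and the converse is (i). The last paragraph of Appendix~\ref{app:mnl} now proves items 1--3.

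Adding inequalities $d_j>0$ or $p_i>0$ removes no point with $d>0$. Suppose the restricted program is feasible. If \eqref{eq:Bp} fails, it is unbounded, because Lemma~\ref{lem:exist} keeps $q$ fixed. If \eqref{eq:Bp} holds, then (F1) and \eqref{eq:nlsum} show that every optimum of \CPNL{} satisfies the added inequalities, so the two programs have the same optimal solutions. Items 1--3 therefore carry over.

Finally, a pair that violates \eqref{eq:B} also violates \eqref{eq:Bp}. Conversely, let \FP{} be feasible and let \eqref{eq:Bp} fail. By Lemma~\ref{lem:exist} and (F2), \FP{} has solutions of arbitrarily large profit with the same $d$, and hence the same $z$. Under \eqref{eq:B}, however, the margin of product $j$ is bounded above once $z_j$ is fixed. This is Lemma~\ref{lem:exist} for a single block holding the attributes of $j$, with $\Q=\{(1,e^{z_j})\}$ and $h=H(1,e^{z_j})=z_j$. So \eqref{eq:B} fails.
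\end{proof}

\end{document}
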